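# The Limits of Detail-Free Stochastically Dominant Peer Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer prediction mechanism is stochastically dominant truthful (SD-truthful) if honest reporting is optimal for every increasing utility of the score. The enforced agreement (EA) mechanism of Zhang, Xu, Pennock and Schoenebeck has this property at all self-predicting binary information structures simultaneously. We study how far a mechanism with this detail-free guarantee can improve on EA, given $n$ i.i.d. questions.

For binary signals, every such mechanism is dominated by one that scores a monotone transform of the randomized $p$-value of Fisher's exact test. The replacement has the same score distribution at zero effort and a stochastically larger one at every positive effort.

The guarantee nevertheless has an unbounded cost. For weakly correlated signals, in the worst case over the two agents' possibly different priors in $[1/n,1-1/n]$, the best attainable fraction of the Cramér–Rao limit on sensitivity is $(1+o(1))\sqrt{2/\ln n}$. EA attains at most $2/\sqrt n$, while a detail-free mechanism that is truthful only in expectation attains $1-o(1)$.

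For three signals, we obtain EA's guarantee with positive sensitivity at every positive effort. For four or more, we give a self-predicting structure on which every mechanism that is truthful at all self-predicting structures has sensitivity zero, for every $n$.

## 1 Introduction

Peer prediction rewards reports that cannot be verified by comparing them with the reports of a peer. Its classical guarantees concern the expected score. They can fail once the score is converted into a grade or a threshold bonus.

Zhang et al. (2025) therefore proposed *SD-truthfulness*, which asks the truthful score to first-order stochastically dominate the score of every deviation. They compare SD-truthful mechanisms by *sensitivity*, the response of the expected score to effort per unit of standard deviation. Their best mechanism for binary signals is enforced agreement (EA), which flips an agent's reports to meet a fixed quota and then counts agreements.

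EA is **detail-free**: any fixed quota is SD-truthful at every self-predicting binary structure. Its advantage, however, was established only against a list of known mechanisms, and its guarantee fails with three signals. This leaves three questions. Which mechanism with EA's guarantee is best? How much sensitivity does the guarantee cost? Could a different mechanism provide it for more signals?

### 1.1 Our Results

Throughout, "detail-free" means that one mechanism must work at every full-support self-predicting structure, symmetric or not. Our lower bounds use only deviations that treat all questions alike. Our mechanisms resist arbitrary joint deviations across questions.

First, **Fisher's exact test is optimal for binary signals** (Theorems 5.2 and 5.4). Scoring a nonincreasing transform of its randomized $p$-value is SD-truthful. The transform may depend on how many ones the peer reports. Every detail-free SD-truthful mechanism can be replaced by one of this form that leaves the zero-effort score distribution unchanged and stochastically raises the score at every positive effort. This holds for each finite $n$, and one replacement works for all structures.

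Second, **we determine the cost of detail-free SD-truthfulness for weakly correlated binary signals, including its constant** (Corollary 6.3). Call the ratio of sensitivity to the Cramér–Rao bound, in the limit of weak correlation, the *efficiency*. The best worst-case efficiency over priors in $[1/n,1-1/n]$ is $(1+o(1))\sqrt{2/\ln n}$. A new *ranked agreement* (RA) mechanism attains it. At any fixed effort below one, the order $1/\sqrt{\log n}$ is tight over all strengths of correlation. The loss is caused by rare signals: for fixed priors, a single exact test mechanism has efficiency tending to one.

| Detail-free binary mechanism | SD-truthful | Worst-case efficiency |
|---|---|---|
| Correlated agreement (CA) | No | $\sqrt{1-1/n}$ |
| Ranked agreement [this paper] | Yes | $(1+o(1))\sqrt{2/\ln n}$, optimal |
| Enforced agreement, any quota | Yes | at most $2/\sqrt n$ |
| Partition-rounded CA | Yes | at most $\sqrt2/n$ |

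*Table 1: Efficiency in the worst case over both agents' priors in $[1/n,1-1/n]$.*

Third, **EA's guarantee is compatible with positive sensitivity on all self-predicting structures exactly when there are at most three signals** (Section 7). With three signals, a determinant mechanism has positive sensitivity at every positive effort. With $c\ge4$ signals, every detail-free truthful mechanism has zero sensitivity whenever the joint distribution matrix is singular, and such matrices can be self-predicting. The lowest possible order of the reward for a small effort $e$ is $e$ for two signals, $e^2$ for three, and $e^{2c-2}$ for $c\ge4$.

## 2 Related Work

The closest work is Zhang et al. (2025), whose model we use. They introduce SD-truthfulness, partition rounding and EA. Their negative result for three signals concerns EA alone. Chen et al. (2026) prove SD-truthfulness of a Kendall tau mechanism for ordinal reports, and our truthfulness proof for RA uses a swapping argument like theirs. We know of no earlier result that separates SD-truthful from truthful mechanisms in sensitivity.

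Multi-task peer prediction and CA are due to Dasgupta and Ghosh (2013) and Shnayder et al. (2016). Zhang and Schoenebeck (2023a,b) study sensitivity and task-dependent strategies. Binary lotteries appear in Miller et al. (2005). Quotas and rankings are established ways of linking decisions (Jackson and Sonnenschein, 2007; Frankel, 2014).

Section 5 uses classical statistics. The randomized Fisher test is uniformly most powerful unbiased (Tocher, 1950), and the conditioning argument is that of similar tests (Lehmann and Romano, 2005, Chapter 4). Our contribution there is to show that detail-free SD-truthfulness forces every score threshold to be a similar test, and that optimality of the test yields the incentive guarantee. RA is a linear rank statistic in the sense of Hájek and Šidák (1967).

Section 7 builds on the determinant mutual information (DMI) mechanism of Kong (2020), which Frongillo (2026) shows to be truthful against joint deviations. Suppose that a mechanism is truthful at *all* joint distributions and pays zero in expectation on independent reports. Aznag et al. (2026), for binary signals, and Kong (2026), in general, show that its expected score is divisible by the squared determinant. For $c\ge4$, we obtain this divisibility from truthfulness at self-predicting distributions alone. Under this weaker hypothesis it is false for $c\le3$. We follow Kong's outline, but Kong's two-sided perturbations leave the self-predicting class, so the central steps need new arguments.

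## 3 Model

Alice and Bob answer $n\ge2$ questions. Their signal vectors are $x,y\in\Sigma^n$, where $\Sigma=\{0,\dots,c-1\}$. The pairs $(x_t,y_t)$ are i.i.d. with joint distribution matrix $J$, called the *information structure*. All entries of $J$ are positive.

Write $p_{ij}=\Pr(y_t=j\mid x_t=i)$, and let $p_i$ be the $i$th row of $p$. The structure is *self-predicting* if $p_{jj}>p_{ij}$ whenever $i\ne j$.

A mechanism maps report vectors $(\hat x,\hat y)$ to a random score $S$ for Alice, with finite variance. Bob reports truthfully unless we say otherwise.

### 3.1 Truthful Guarantees

A *task-independent strategy* applies one row-stochastic matrix $\theta$ independently to each signal. It changes the distribution of a report pair from $J$ to $\theta^\top J$. Truth-telling is denoted by $\tau$.

**Definition 3.1.** A mechanism is *truthful* at $J$ if $\mathbb E[S(\tau)]\ge\mathbb E[S(\theta)]$ for every task-independent $\theta$. It is *SD-truthful* at $J$ if $\Pr(S(\tau)\ge t)\ge\Pr(S(\theta)\ge t)$ for all such $\theta$ and all $t$. It is *jointly SD-truthful* at $J$ if, conditional on any signal vector $x$, the score from reporting $x$ stochastically dominates the score from reporting any other vector. Each guarantee is *detail-free* if it holds at every self-predicting $J$.

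Joint SD-truthfulness implies SD-truthfulness, which implies truthfulness.

### 3.2 Sensitivity

Let $M$ be the product of the marginals of $J$. At effort $e\in[0,1]$, signal pairs follow $J_e=(1-e)M+eJ$. Let $S(e)$ be Alice's truthful score. The *sensitivity* is
$$\delta(e)=\frac{\frac{d}{de}\mathbb E[S(e)]}{\operatorname{std}(S(e))},$$
with $\delta=0$ for a constant mechanism.

For binary signals, write $a=\Pr(x_t=1)$, $b=\Pr(y_t=1)$ and $\Delta=J_{11}-ab$. A bar denotes the complement, so $\bar a=1-a$. Self-prediction means $\Delta>0$. Put
$$I(e)=\Delta^2\sum_{i,j}\frac1{J_e(i,j)},\qquad Z=\sum_t(x_t-a)(y_t-b).$$

**Lemma 3.2.** Every binary mechanism satisfies $\delta(e)\le\sqrt{nI(e)}$. For fixed $n,a,b$, its *efficiency*
$$\eta(a,b):=\lim_{\Delta\downarrow0}\frac{\delta(e)}{\sqrt{nI(e)}}$$
is the same for all $e\in[0,1]$. For a nonconstant mechanism it equals $\operatorname{Corr}_M(S,Z)$.

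*Proof.* This is the Cramér–Rao argument. The derivative of the log-likelihood in $e$ is
$$\Lambda=\Delta\sum_t\frac{(-1)^{x_t+y_t}}{J_e(x_t,y_t)}.$$
It has mean zero and variance $nI(e)$, and $\frac d{de}\mathbb E[S(e)]=\mathbb E[S\Lambda]$. Hence $\delta(e)/\sqrt{nI(e)}=\operatorname{Corr}_{J_e}(S,\Lambda)$. As $\Delta\downarrow0$, we have $J_e\to M$ and $\Lambda/\Delta\to Z/(a\bar ab\bar b)$. ∎

Signals are binary in Sections 4–6. We write $|x|$ for the number of ones in $x$, and set
$$T=\sum_tx_ty_t,\qquad D=T-\frac{|x||y|}n.$$
Then
$$Z=D+\frac{(|x|-na)(|y|-nb)}n. \tag{1}$$
Under $M$, the variance of $Z$ is $na\bar ab\bar b$, and $D$ has mean zero given $|x|$ and $|y|$.

## 4 Prior Mechanisms

CA averages $\mathbf 1\{\hat x_s=\hat y_s\}-\mathbf 1\{\hat x_s=\hat y_t\}$ over all ordered pairs $s\ne t$. It is detail-free truthful. Its partition-rounded version uses $\lfloor n/2\rfloor$ disjoint pairs and turns each individual score into a binary lottery.

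EA with quota $n_1$ randomly flips as few of Alice's reports as needed to leave $n_1$ ones, and then scores the fraction of agreements. EA and partition-rounded CA are detail-free SD-truthful (Zhang et al., 2025).

**Proposition 4.1.** CA has efficiency $\sqrt{1-1/n}$. Partition-rounded CA has efficiency at most $\sqrt{2a\bar ab\bar b}$. For every quota, EA has efficiency at most $2\sqrt{a\bar a}$.

*Proof.* The CA score is $2D/(n-1)$. Under $M$, the two terms of (1) are orthogonal, and the second has variance $a\bar ab\bar b$. This gives the first claim.

Each rounded CA lottery succeeds with probability $1/2+e\Delta$. Thus $\delta(e)/\Delta\to2\sqrt{\lfloor n/2\rfloor}$, which gives the second claim.

Let $x'$ be the enforced vector of EA. Up to a constant, $nS=\sum_t(2x'_t-1)y_t$. Under $M$, this has variance $nb\bar b$. Its covariance with $Z$ is
$$2b\bar b\big(\mathbb E\min(|x|,n_1)-an_1\big)\le2b\bar b\big(\min(na,n_1)-an_1\big)\le2na\bar ab\bar b.$$
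Lemma 3.2 gives the third claim. ∎

Even with its best quota, EA therefore falls short of the Cramér–Rao bound at every nonuniform prior of Alice, however large $n$ is.

## 5 The Exact Test Mechanism

Given reports $x,y$, let $N$ be the overlap of two independent uniformly random subsets of the questions, of sizes $|x|$ and $|y|$. Thus $N$ is hypergeometric. Draw $U$ uniformly from $(0,1)$. The randomized one-sided $p$-value of Fisher's exact test is
$$P(x,y)=\Pr(N>T)+U\Pr(N=T).$$
For every fixed $x$, if $y$ is uniform among the vectors with $k$ ones, then $P(x,y)$ is uniform on $(0,1)$.

An *exact test (ET) mechanism* is specified by nonincreasing, square-integrable functions $h_0,\dots,h_n$ on $(0,1)$. Its score is
$$S=h_{|\hat y|}\big(P(\hat x,\hat y)\big).$$

### 5.1 SD-Truthfulness

We use the following form of the Neyman–Pearson lemma.

**Lemma 5.1.** Let $J$ be self-predicting. Let $A$ be a nonempty set of vectors with $m$ ones, and put $\Omega=A\times\{y:|y|=k\}$. If $\psi:\Omega\to[0,1]$ has uniform average $\alpha$, then
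$$\mathbb E_J[\psi\mid\Omega]\le\Pr_J(P\le\alpha\mid\Omega).$$

*Proof.* On $\Omega$, the probability of $(x,y)$ is proportional to $\omega^T$, where $\omega=J_{00}J_{11}/(J_{01}J_{10})>1$. The function $\varphi(x,y)=\Pr_U(P(x,y)\le\alpha)$ also has uniform average $\alpha$. For some integer $t$, it equals one when $T>t$ and zero when $T<t$. Therefore
$$\sum_\Omega(\varphi-\psi)\,\omega^T=\sum_\Omega(\varphi-\psi)(\omega^T-\omega^t)\ge0.\qquad∎$$

Intuitively, a lie changes which test of independence the mechanism runs, but leaves the level of the test unchanged. The truthful report selects the most powerful test.

**Theorem 5.2.** For binary signals, every ET mechanism is detail-free jointly SD-truthful. At every self-predicting $J$, the following also hold.

1. If $h_1$ is strictly decreasing and $x$ is not constant, then every false report has a strictly dominated score distribution.
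2. If all $h_k$ are equal, the score when both agents are truthful stochastically dominates the score under any pair of task-independent strategies.

*Proof.* Condition on $x$ and on $|y|=k$. Fix a report $\hat x$ and a threshold $t$. Up to a null event, $\{S\ge t\}$ is $\{P\le\alpha\}$, where $\alpha$ depends only on $k$ and $t$. The function $\psi(y)=\Pr_U(P(\hat x,y)\le\alpha)$ has uniform average $\alpha$. Apply Lemma 5.1 with $A=\{x\}$, and average over $k$.

For (1), take $k=1$, $\alpha=|x|/n$ and $t=h_1(\alpha)$. Identify $y$ with the position $j$ of its one. The truthful test is $\varphi(j)=x_j$. The test $\psi(j)$ is a nondecreasing function of $\hat x_j$, so it differs from $\varphi$ when $\hat x\ne x$. Since the two tests have the same sum, $\psi$ moves positive mass from positions of weight $\omega$ to positions of weight one. The inequality at $t$ is therefore strict.

For (2), let $A$ consist of all vectors with $m$ ones. Under the uniform distribution on $\Omega$, the reports $\hat x$ and $\hat y$ are independent, and $\hat y$ is exchangeable. So $P(\hat x,\hat y)$ is uniform. Apply Lemma 5.1 to $\psi(x,y)=\Pr(P(\hat x,\hat y)\le\alpha\mid x,y)$, and average over $m$ and $k$. ∎

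### 5.2 Optimality

The next lemma is the constraint behind both the optimality of ET and the lower bound of Section 6.

**Lemma 5.3.** Fix a detail-free SD-truthful binary mechanism. Let $(x,y)$ be uniform subject to $|x|=m$ and $|y|=k$. Then the distribution $\nu_k$ of $S(x,y)$ does not depend on $m$.

*Proof.* Fix $t$, and let $f(a,b)$ be $\Pr(S\ge t)$ for independent signals with priors $a,b$. Alice may ignore her signal and report one with probability $a'$. Letting $\Delta\downarrow0$ in the SD-truthfulness inequality gives $f(a,b)\ge f(a',b)$. Exchanging $a$ and $a'$ shows that $f$ does not depend on $a$. Now
$$f(a,b)=\sum_{m,k}\binom nma^m\bar a^{n-m}\binom nkb^k\bar b^{n-k}\Pr\big(S\ge t\;\big|\;|x|=m,|y|=k\big).$$
The Bernstein polynomials are linearly independent and sum to one. Hence the conditional probabilities do not depend on $m$. ∎

**Theorem 5.4.** For every detail-free SD-truthful binary mechanism with score $S$, there is an ET mechanism with score $S^*$ such that, at every self-predicting $J$:

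1. $S^*(0)$ and $S(0)$ have the same distribution;
2. $S^*(e)$ stochastically dominates $S(e)$ for every $e\in(0,1]$.

The efficiency of $S^*$ is at least that of $S$ at every pair of priors.

*Proof.* Choose a nonincreasing $h_k$ such that $h_k(U)$ has distribution $\nu_k$. This gives (1).

For (2), note that $J_e$ is self-predicting. Condition on $|x|=m$ and $|y|=k$, and fix $t$. By Lemma 5.3, the function $\psi(x,y)=\Pr(S(x,y)\ge t)$ has uniform average $\alpha=\nu_k([t,\infty))$. Up to a null event, $\{S^*\ge t\}$ is $\{P\le\alpha\}$. Apply Lemma 5.1, and average over $m$ and $k$.

Finally, the two scores have equal means and variances at $e=0$. By (2), the mean of $S^*$ has the weakly larger derivative there. The claim about efficiency follows from Lemma 3.2 at $e=0$. ∎

Thus the replacement weakly increases the gain from any effort level over zero effort, for every increasing payment rule at once. The theorem does not compare sensitivities at positive effort for a fixed correlation, since the variances may then differ.

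One choice of transform is nearly efficient whenever signals are not too rare. Let $\Phi$ be the standard normal distribution function.

**Proposition 5.5.** The ET mechanism $S=\Phi^{-1}(1-P)$ has $\eta(a,b)\to1$ along every sequence of parameters with $na\bar ab\bar b\to\infty$.

The proof is in Appendix A.1.

## 6 The Cost of SD-Truthfulness

### 6.1 A Lower Bound on the Loss

By Lemma 5.3, one zero-effort score distribution must serve all of Alice's possible priors. Suppose that Bob has a single one. Alice matches it with probability $a$. To be efficient at that prior, the mechanism must spend a constant share of its variance on scores whose tail probability is about $a$. There are logarithmically many scales of $a$, and they share one variance budget.

**Theorem 6.1.** Let $b\ge1/n$, and suppose that $L=\ln(1/b)>2$. Every detail-free SD-truthful binary mechanism satisfies
$$\min_{a\in[1/n,\,1-1/n]}\eta(a,b)\le\frac{\sqrt2\,\big(1+\sqrt{1+L}\big)}{\sqrt{1-b}\,(L-2)}.$$
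The right side is $(1+o(1))\sqrt{2/L}$ as $b\to0$.

The proof is in Appendix A.2. Since efficiency does not depend on effort, this separates SD-truthful mechanisms from CA at every effort level, including full effort.

### 6.2 The Ranked Agreement Mechanism

EA spends all of its variance at one quota. To match Theorem 6.1, we spread it across all quotas. Define
$$H(m)=\sqrt{\frac{m(n-m)}n}+2\cdot\mathbf 1\{0<m<n\},\qquad w_r=H(r)-H(r-1).$$
The sequence $H$ is concave and vanishes at both ends. Thus $w_1\ge\dots\ge w_n$ and $\sum_rw_r=0$.

*Ranked agreement (RA)* lists the questions as $\pi(1),\dots,\pi(n)$, putting those on which Alice reports one first and breaking ties at random. Its score is
$$S=\sum_{r=1}^nw_r\,\hat y_{\pi(r)}.$$

**Theorem 6.2.** For binary signals, RA is detail-free jointly SD-truthful. If $a\in[1/n,1-1/n]$, then
$$\eta(a,b)\ge\sqrt{\frac2{\ln n+36}}.$$
Moreover, at every self-predicting $J$ with $a$ in this range and every $e<1$,
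$$\delta(e)\ge\sqrt{\frac{1-e}{2\ln n+88}}\cdot\sqrt{nI(e)}.$$

The proof is in Appendix A.3. Combining this theorem with Theorem 6.1 at $b=1/n$ gives the tight bound.

**Corollary 6.3.** With the supremum taken over detail-free SD-truthful binary mechanisms,
$$\sup\ \inf_{a,b\in[1/n,\,1-1/n]}\eta(a,b)=(1+o(1))\sqrt{\frac2{\ln n}}.$$
For each fixed $e<1$, the best worst-case value of $\delta(e)/\sqrt{nI(e)}$, over all self-predicting structures with priors in this range, is $\Theta(1/\sqrt{\log n})$.

## 7 Beyond Binary Signals

### 7.1 Three Signals

For $v\in\Sigma^c$, let $\operatorname{sgn}(v)$ be its sign if it is a permutation of $\Sigma$, and zero otherwise.

For $c=3$, divide the questions into triples, ignoring any remainder. On each triple, award one point with probability $(1+\operatorname{sgn}(\hat x)\operatorname{sgn}(\hat y))/2$. The final score is the average over triples.

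For $c\ge4$, use blocks of $2c$ questions, and replace $\operatorname{sgn}(\hat x)\operatorname{sgn}(\hat y)$ by its product over the two halves of the block. This case is Kong's DMI with partition rounding. With three signals a single factor suffices, because self-prediction fixes the sign of the determinant.

**Proposition 7.1.** Suppose that there is at least one block. These mechanisms are detail-free jointly SD-truthful. For $c=3$, every self-predicting $J$ has $\det J>0$, and
$$\mathbb E[S(e)]=\tfrac12+3e^2\det J.$$
In particular, the sensitivity is positive at every $e>0$. For $c\ge4$,
$$\mathbb E[S(e)]=\tfrac12+\tfrac12(c!)^2e^{2c-2}(\det J)^2.$$

The proof is in Appendix B.1.

### 7.2 Matching Impossibility Results

Neither exponent can be improved, even if we ask only for truthfulness in expectation.

**Theorem 7.2.** Fix any $n$ and any detail-free truthful mechanism.

1. If $c=3$, then $\mathbb E[S(e)]-\mathbb E[S(0)]=O(e^2)$ as $e\to0$, for every $J$.
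2. If $c\ge4$, there is a polynomial $Q$ such that, for every $J$ and $e$,
$$\mathbb E[S(e)]-\mathbb E[S(0)]=e^{2c-2}(\det J)^2\,Q(J_e).$$
If $n<2c$, then $Q=0$.

The proof is in Appendix B.2. Its main step considers a limiting structure in which one label is unused, and one of Alice's signals would be self-predicting under either its own label or the unused one. Each labeling gives one-sided incentive constraints. When there are at least two other signals, the two sets of constraints are compatible only if the reward for information vanishes.

**Example 7.3.** For $c\ge4$, let
$$J_{ij}=\frac1{c^2}\Big(1+\frac35\cos\frac{2\pi(i-j)}c\Big).$$
For $c=4$, the posteriors are the cyclic shifts of $(0.4,0.25,0.1,0.25)$.

This structure is symmetric and self-predicting, with uniform priors. Bob's most likely signal is always Alice's own, so plain output agreement is SD-truthful at this $J$ and has sensitivity of order $\sqrt n$. But $J$ has rank three. By Theorem 7.2, **every detail-free truthful mechanism has sensitivity zero here, for every $n$ and every effort level**.

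## 8 Conclusion and Future Work

Under EA's detail-free guarantee, exact tests dominate all binary mechanisms, and the optimal worst-case efficiency over priors in $[1/n,1-1/n]$ is asymptotically $\sqrt{2/\ln n}$. Effort can be rewarded at every self-predicting structure exactly when there are at most three signals.

Our impossibility proofs use asymmetric structures, so they do not apply to a principal who knows that $J$ is symmetric. They also use exact truthfulness, and it would be useful to know how much an approximate guarantee recovers. Finally, we do not determine the largest sensitivity of a detail-free SD-truthful mechanism at a given strongly correlated structure and positive effort.

## Appendix A: Proofs for Binary Signals

### A.1 Proof of Proposition 5.5

Work under $M$. The score is standard normal and independent of $(|x|,|y|)$. By (1), $\mathbb E[SZ]=\mathbb E[SD]$.

Given $|x|=m$ and $|y|=k$, the variable $D$ is a centered hypergeometric variable with variance
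$$v=\frac{m(n-m)k(n-k)}{n^2(n-1)}.$$
Both $S$ and $D$ are nonincreasing functions of $P$. Their conditional covariance is therefore $\gamma\sqrt v$ for some $\gamma\in[0,1]$.

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So $D/\sqrt v$ converges in distribution to a standard normal whenever $v\to\infty$. The quantile functions converge pointwise, and they and their limit have $L^2$ norm one. They therefore converge in $L^2$, and $\gamma\to1$.

If $na\bar ab\bar b\to\infty$, then each of $na,n\bar a,nb,n\bar b$ tends to infinity. Chebyshev's inequality gives $v/(na\bar ab\bar b)\to1$ in probability. By Fatou's lemma,
$$\liminf\eta=\liminf\mathbb E\Big[\gamma\sqrt{v/(na\bar ab\bar b)}\Big]\ge1.$$
Lemma 3.2 gives $\eta\le1$. ∎

### A.2 Proof of Theorem 6.1

We may assume that the mechanism is nonconstant. All expectations are under independent signals with priors $a,b$.

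Let $K=|y|$ and $W=S-\mathbb E[S\mid K]$. By Lemma 5.3, the pair $(K,S)$ is independent of $|x|$, and its distribution does not depend on $a$. In particular, $\sigma^2=\operatorname{Var}(S)$ does not depend on $a$, and
$$\mathbb E[W_+^2]+\mathbb E[W_-^2]\le\sigma^2.$$

**The covariance.** Write $Z=(T-aK)-b(|x|-na)$. The second term is uncorrelated with $S$. Given $K$, we have $T\sim\mathrm{Bin}(K,a)$ and $\mathbb E[W\mid K]=0$. Hence
$$C(a):=\mathbb E[SZ]=\mathbb E[WT]=\mathbb E[(-W)(K-T)].$$
We may assume that $\mathbb E[W_+^2]\le\sigma^2/2$. Otherwise, replace $(W,T,a)$ by $(-W,K-T,1-a)$ in what follows.

**One prior.** Let $f_k$ be the nonincreasing quantile function of $W_+$ given $K=k$, and put $s_k^2=\int_0^1f_k^2$. Neither depends on $a$.

Given $K=k$, we have $\Pr(T\ge1)\le ka$ and
$$\mathbb E[(T-1)_+^2]\le\mathbb E[T(T-1)]\le k^2a^2.$$
Write $T=\mathbf 1\{T\ge1\}+(T-1)_+$. An event of probability at most $ka$ captures no more of $W_+$ than its top $ka$ quantiles do. Using Cauchy–Schwarz on the second term, we get
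$$\mathbb E[WT\mid K=k]\le\int_0^{\min(1,ka)}f_k(u)\,du+s_kka. \tag{2}$$

**All scales.** Put $A=1/(2nb)$, so that $1/n<A\le1/2$. Integrate (2) against $a^{-3/2}\,da$ over $[1/n,A]$. For $k\ge1$, exchanging the integrals and applying Cauchy–Schwarz bounds the first term by
$$2\int_0^1f_k(u)\min\big(\sqrt n,\sqrt{k/u}\big)\,du\le2s_k\sqrt{k+k\ln(n/k)}.$$
The second term contributes at most $2s_kk\sqrt A$. Both vanish for $k=0$.

Now average over $K$. The function $k+k\ln(n/k)$, extended by zero at $k=0$, is concave, so its expectation is at most $nb(1+L)$. Also $\mathbb E[K^2]\le nb+(nb)^2\le2(nb)^2$ and $\mathbb E[s_K^2]\le\sigma^2/2$. Another application of Cauchy–Schwarz gives
$$\int_{1/n}^AC(a)\,a^{-3/2}\,da\le\sqrt2\,\sigma\sqrt{nb}\,\big(\sqrt{1+L}+1\big). \tag{3}$$

Let $\eta_0$ be the minimum in the theorem. We may assume that $\eta_0>0$. By Lemma 3.2, $C(a)\ge\eta_0\sigma\sqrt{na\bar ab\bar b}$. Moreover,
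$$\int_{1/n}^A\frac{\sqrt{1-a}}a\,da\ge\ln(nA)-A\ge L-\ln2-\tfrac12\ge L-2.$$
The left side of (3) is therefore at least $\eta_0\sigma\sqrt{nb\bar b}\,(L-2)$. Comparing the two bounds proves the theorem. ∎

### A.3 Proof of Theorem 6.2

In this proof, $p$ and $q$ denote the probabilities that $y_t=1$ given $x_t=1$ and given $x_t=0$, respectively.

**Truthfulness.** Condition on $x$, and consider any ordering of the questions. Suppose that a question with signal zero precedes one with signal one, and swap them.

Their joint contribution is unchanged if Bob's two signals are equal. The probability that only the earlier position has a one rises from $q\bar p$ to $p\bar q$. The probability that only the later position has a one falls by the same amount. The earlier weight is at least as large, and the other questions are independent of these two. So the swap stochastically increases the score.

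Finitely many swaps put all ones first. All such orderings have the truthful score distribution.

**Estimates for $H$.** Let $H_0(t)=\sqrt{t(n-t)/n}$. Then $H_0'(t)^2\le\frac14\big(\frac1t+\frac1{n-t}\big)$. Also $|w_1|,|w_n|\le3$. Thus
$$V:=\sum_rw_r^2\le18+\int_1^{n-1}H_0'(t)^2\,dt\le18+\tfrac12\ln n. \tag{4}$$

For $s\in[0,1]$, we have $|\sqrt{s\bar s}-\sqrt{a\bar a}|\le|s-a|/\sqrt{a\bar a}$. Taking $s=|x|/n$ gives
$$\mathbb E\big[(H_0(|x|)-\sqrt{na\bar a})^2\big]\le1.$$

The probability $\Pr(0<|x|<n)=1-a^n-\bar a^n$ is concave in $a$ and symmetric about $1/2$. At $a=1/n$, it equals $1/2$ if $n=2$, and is at least $1-1/27-\exp(-1)>1/2$ otherwise. It is therefore at least $1/2$ throughout our range. It follows that
$$\mathbb E[H(|x|)]\ge\sqrt{na\bar a},\qquad\operatorname{std}\big(H(|x|)\big)\le2. \tag{5}$$

**Efficiency.** Under $M$, we have $\operatorname{Var}(S)=b\bar bV$ and $\mathbb E[SZ]=b\bar b\,\mathbb E[H(|x|)]$. By (5), $\eta\ge V^{-1/2}$. Now apply (4).

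**Arbitrary correlation.** Compute $p$ and $q$ under $J_e$, so that $p-q=e\Delta/(a\bar a)\ge0$. Each of $p\bar p$, $q\bar q$ and $(p-q)^2$ is at most $p\bar q$. Given $x$ and the ordering, the score has mean $(p-q)H(|x|)$ and variance at most $p\bar qV$. By (5),
$$\frac d{de}\mathbb E[S(e)]\ge\Delta\sqrt{\frac n{a\bar a}},\qquad\operatorname{Var}(S(e))\le(V+4)\,p\bar q.$$

The four entries of $J_e$ are $ap$, $\bar a\bar q$, $\bar aq$ and $a\bar p$. Let $\mu$ be the smallest. The quantity $a\bar ap\bar q$ is at most each of the first two. For the other two, note that
$$q\ge(1-e)b\ge(1-e)ap,\qquad\bar p\ge(1-e)\bar b\ge(1-e)\bar a\bar q.$$
Hence $a\bar ap\bar q\le\mu/(1-e)$. Since $I(e)\le4\Delta^2/\mu$,
$$\delta(e)^2\ge\frac{(1-e)\,n\Delta^2}{(V+4)\,\mu}\ge\frac{(1-e)\,nI(e)}{4(V+4)}.$$
Substituting (4) completes the proof. ∎

## Appendix B: Proofs for Larger Signal Spaces

Let $r$ be Alice's marginal distribution. Then $J_e=\big((1-e)r\mathbf 1^\top+e\,\mathrm{Id}\big)J$. The first factor has eigenvalues $1,e,\dots,e$, so
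$$\det J_e=e^{c-1}\det J. \tag{6}$$

### B.1 Proof of Proposition 7.1

Let $c=3$, and put $u=p_1-p_0$ and $v=p_2-p_0$. Since the rows of $p$ sum to one, $\det p=u_1v_2-u_2v_1$. Self-prediction gives
$$u_1>\max(0,v_1),\qquad v_2>\max(0,u_2),\qquad u_1+u_2>0,\qquad v_1+v_2>0.$$
The determinant is clearly positive if $u_2v_1\le0$. If $u_2$ and $v_1$ are both positive, use the first two inequalities. If both are negative, use the last two. Thus $\det p>0$, and so $\det J>0$.

For any $c$, on a group of $c$ questions, the Leibniz formula gives
$$\mathbb E[\operatorname{sgn}(y)\mid x]=\operatorname{sgn}(x)\det p.$$
Condition on Alice's signals and reports. The block lotteries are then independent. For $c=3$, a block succeeds with probability $(1+\operatorname{sgn}(\hat x)\operatorname{sgn}(x)\det p)/2$, which truth-telling maximizes. For $c\ge4$, the nonconstant term is $(\det p)^2/2$ times the product of $\operatorname{sgn}(\hat x)\operatorname{sgn}(x)$ over the two halves. Truth-telling maximizes this too. Coupling the lotteries block by block proves joint SD-truthfulness.

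Finally, $\mathbb E[\operatorname{sgn}(x)\operatorname{sgn}(y)]=c!\det J_e$ at effort $e$. The two formulas follow from (6). ∎

### B.2 Proof of Theorem 7.2

The expected truthful score is the homogeneous polynomial
$$F(J)=\sum_{x,y}\mathbb E[S(x,y)]\prod_{t=1}^nJ_{x_ty_t}.$$
We regard it as a polynomial on all real $c\times c$ matrices. Let $J^\circ$ be obtained from $J$ by merging all rows into row zero, and put $G(J)=F(J)-F(J^\circ)$. Then $G$ is zero or homogeneous of degree $n$.

For a nonnegative matrix, let $p_i$ be row $i$ normalized to sum to one, whenever that row is nonzero. Call the matrix *admissible* if $p_{jj}\ge p_{ij}$ whenever rows $i$ and $j$ are both nonzero.

Every admissible matrix is a limit of positive multiples of self-predicting structures. To see this, give each zero row $l$ a small mass and the point-mass posterior on $l$. Then replace $p$ by $(1-2\varepsilon)p+\varepsilon\,\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^\top/c$.

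Strategies preserve column sums. So truthfulness, homogeneity and continuity give
$$G(\theta^\top J)\le G(J)\qquad\text{for every admissible }J\text{ and every }\theta. \tag{7}$$
In particular, $G(J)\ge G(J^\circ)=0$ for admissible $J$.

If two admissible matrices can each be obtained from the other by a strategy, then (7) shows that they have the same value of $G$. Hence $G$ vanishes on nonnegative rank-one matrices. It follows that
$$\mathbb E[S(e)]-\mathbb E[S(0)]=G(J_e). \tag{8}$$

**Step 1: splitting a row.** Let $\mathcal Z_l$ be the linear space of matrices whose row $l$ is zero. For $i\ne l$, let $\mathcal O_{il}\subset\mathcal Z_l$ consist of the matrices whose other rows are positive and satisfy
$$p_{jj}>p_{kj}\ \text{ for all distinct }j,k\ne l,\qquad p_{il}>p_{kl}\ \text{ for all }k\notin\{i,l\}.$$
This set is open in $\mathcal Z_l$. It is nonempty: take $p_i$ close to uniform on $\{i,l\}$, and every other $p_j$ close to the point mass on $j$.

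Take $J\in\mathcal O_{il}$, and move a fraction $\lambda\in(0,1)$ of row $i$ into row $l$. The result is admissible, and merging the two rows reverses the move. So $G$ is unchanged. This is a polynomial identity on an open set, and therefore holds everywhere:

> **(∗)** For all $J\in\mathcal Z_l$, $i\ne l$ and $\lambda\in\mathbb R$, moving $\lambda$ times row $i$ from row $i$ into row $l$ leaves $G$ unchanged.

**Step 2: three signals.** Let $c=3$, and consider a matrix with one zero row and two positive rows. By (∗) with $\lambda=1$, we can move its positive rows to any two distinct positions without changing $G$.

Some placement is admissible. Indeed, either the two posteriors are equal, or each exceeds the other in some coordinate. Thus $G\ge0$ on all such matrices. By (∗) again, $G\ge0$ on every positive matrix with two proportional rows.

Now perturb any single row of the positive rank-one matrix $M$. The other two rows stay proportional, so $G$ stays nonnegative for small perturbations of either sign. Since $G(M)=0$, all partial derivatives of $G$ vanish at $M$. Together with (8), this proves part 1.

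For the rest of the proof, let $c\ge4$.

**Step 3: $G$ vanishes on nonnegative matrices with a zero row.** Let $s_j(J)$ be the gradient of $G$ with respect to row $j$. Fix $J\in\mathcal O_{il}$, and put $g=s_l(J)-s_i(J)$. Differentiating (∗) in $\lambda$ at zero gives
$$\langle s_l(J)-s_k(J),p_k\rangle=0\qquad\text{for every }k\ne l. \tag{9}$$
In particular, $\langle g,p_i\rangle=0$.

Let $w$ have coordinate sum zero and satisfy $w_i\le0\le w_l$. Fix a small $t>0$, and move the vector $\varepsilon(p_i+tw)$ from row $i$ into row $l$. The new posterior of row $l$ is $p_i+tw$. That of row $i$ is $p_i-t'w$, where $t'>0$ tends to zero with $\varepsilon$.

The signs of $w_i$ and $w_l$ give the two admissibility inequalities between these rows. All other admissibility inequalities hold by the strict inequalities defining $\mathcal O_{il}$. Merging the two rows recovers $J$, so by (7) the move does not decrease $G$. Letting $\varepsilon\downarrow0$ gives $\langle g,w\rangle\ge0$.

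The functionals $w_i$ and $w_l$ are linearly independent on vectors of sum zero. Therefore, on all such vectors,
$$\langle g,w\rangle=-\beta w_i+\gamma w_l\qquad\text{for some }\beta,\gamma\ge0. \tag{10}$$

Let $J'$ be $J$ with all of row $i$ moved to row $l$. Then $J'\in\mathcal O_{li}$. The same argument, applied to $g'=s_i(J')-s_l(J')$, gives $\langle g',p_i\rangle=0$ and
$$\langle g',w\rangle=\gamma'w_i-\beta'w_l\qquad\text{for some }\beta',\gamma'\ge0. \tag{11}$$

By (∗), $G(J)=G(J')$ throughout $\mathcal Z_l$. Differentiating gives $s_i(J)=s_l(J')$, and $s_k(J)=s_k(J')$ for $k\notin\{i,l\}$. For these $k$, equation (9) at $J$ and its counterpart at $J'$ yield
$$\langle g,p_k\rangle=\langle s_k(J)-s_i(J),p_k\rangle=\langle g',p_k\rangle.$$
Subtract (11) from (10) at $w=p_k-p_i$. We obtain
$$-(\beta+\gamma')(p_{ki}-p_{ii})+(\gamma+\beta')(p_{kl}-p_{il})=0\qquad\text{for all }k\notin\{i,l\}.$$

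Since $c\ge4$, there are at least two such $k$. For a dense set of $J\in\mathcal O_{il}$, two of the vectors $(p_{ki}-p_{ii},\,p_{kl}-p_{il})$ are linearly independent. Then $\beta+\gamma'=\gamma+\beta'=0$, and nonnegativity forces $\beta=\gamma=0$. So $g$ annihilates $p_i$ and every vector of sum zero, which means that $g=0$.

The polynomial identity $s_i=s_l$ therefore holds on all of $\mathcal Z_l$, for every $i\ne l$. Within $\mathcal Z_l$, we can thus transfer mass between rows without changing $G$. Transferring everything into one row reaches a rank-one matrix, where $G=0$.

**Step 4: an open family of singular self-predicting matrices.** Let $z=(0,1,\dots,c-1)$, and let $\Pi$ be the orthogonal projection onto $\mathcal W=\operatorname{span}(\mathbf 1,z)^\perp$. Write $\mathbf e_i$ for the standard basis vectors.

A nonzero vector in $\operatorname{span}(\mathbf 1,z)$ has at most one zero coordinate. As $c\ge4$, no nonzero combination of two standard basis vectors lies in this span. Hence the vectors
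$$u_i=\frac{\Pi\mathbf e_i}{\|\Pi\mathbf e_i\|}$$
are well defined and distinct. For $j\ne i$,
$$(u_j)_i=\|\Pi\mathbf e_i\|\,\langle u_j,u_i\rangle<\|\Pi\mathbf e_i\|=(u_i)_i. \tag{12}$$

Up to scale, the only linear dependence among $u_1,\dots,u_{c-1}$ comes from $\Pi z=0$, and its coefficients are all positive. These vectors are therefore the vertices of a full-dimensional simplex in $\mathcal W$, with the origin in its interior.

For small $\varepsilon>0$, define the positive probability vectors
$$q_k=\mathbf 1/c+\varepsilon u_k\quad(1\le k<c),\qquad p_i^*=\mathbf 1/c+\varepsilon^2u_i\quad(0\le i<c).$$
Each $p_i^*$ is a convex combination of the $q_k$ with positive coefficients. Let $J^*$ have rows $p_i^*/c$. By (12), it is self-predicting. It has rank $c-1$, and its last $c-1$ rows are linearly independent.

Write $q_k=\sum_{i\ge1}B_{ki}p_i^*$. For a singular matrix $J$ near $J^*$, with row masses $r_i$ and posteriors $p_i$, put $q_k(J)=\sum_{i\ge1}B_{ki}p_i$. These vectors form a basis of the row space of $J$. By continuity, they are positive probability vectors, they satisfy $q_k(J)_k>q_j(J)_k$ for $j\ne k$, and
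$$p_i=\sum_k\lambda_{ik}\,q_k(J)\qquad\text{with all }\lambda_{ik}>0.$$

Let $\tilde J$ have row zero equal to $0$, and row $k$ equal to $\big(\sum_ir_i\lambda_{ik}\big)q_k(J)$ for $k\ge1$. This matrix is admissible. The strategy
$$\theta_{ki}=\frac{r_i\lambda_{ik}}{\sum_jr_j\lambda_{jk}}\qquad(k\ge1),$$
with row zero arbitrary, satisfies $\theta^\top\tilde J=J$. The matrix $J$ is also admissible, since it is near $J^*$. By (7) and Step 3,
$$0\le G(J)\le G(\tilde J)=0.$$
So $J^*$ has an open neighborhood $\mathcal N$ on which $G\ge0$, with equality at every singular matrix. We may assume that all matrices in $\mathcal N$ have rank at least $c-1$.

**Step 5: divisibility.** We first show that any polynomial $R$ vanishing on the singular matrices in $\mathcal N$ is divisible by $\det$.

Substitute $\sum_{i\ge1}\mu_iJ_i$ for row zero, where $J_i$ is row $i$. The resulting polynomial in $\mu$ and $J_1,\dots,J_{c-1}$ vanishes on a real open set, and hence identically. Thus $R$ vanishes on all complex singular matrices whose last $c-1$ rows are independent. The determinant is an irreducible polynomial, so these matrices are Zariski dense in its zero set. The Nullstellensatz gives $\det\mid R$.

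Applying this to $G$ gives $G=\det\cdot G_1$. At each singular matrix in $\mathcal N$, the determinant has nonzero gradient, so it takes both signs arbitrarily close by. Since $G\ge0$ on $\mathcal N$, the polynomial $G_1$ vanishes at these matrices too. Hence
$$G={\det}^2\cdot Q$$
for a polynomial $Q$. If $n<2c$, comparing degrees gives $Q=0$. Equations (6) and (8) now prove part 2. ∎
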